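# A Short Proof of Asymptotic Optimality in Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lardy, Katsimerou and Koolen showed that Track-and-Stop finds the best arm under a cost constraint with asymptotically optimal sample complexity. They treat Gaussian arms with fixed covariance, Gaussian arms with unknown covariance, and arbitrary arms on the unit square. We give a short, self-contained proof for all three models, including correctness at the original stopping thresholds. One comparison inequality, uniform over all alternatives, replaces the continuity theory of the oracle weights. For unknown covariance, correctness holds with the sample counts lowered by two, as in the original appendix. We show that this adjustment cannot simply be omitted.

## 1 Introduction

A treatment or a pricing policy is often acceptable only if its average cost stays within a budget. Choosing the most rewarding acceptable option from noisy trials is the constrained best arm identification problem. Lardy, Katsimerou and Koolen [2025], henceforth LKK, study it with dependent rewards and costs. Their main result (Theorem 3.2, with the thresholds of Theorem 3.1) is that Track-and-Stop (TaS) errs with probability at most $\delta$ and matches the sample complexity lower bound as $\delta\to0$.

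Their proof follows Garivier and Kaufmann [2016] and Kaufmann and Koolen [2021] in showing that the sampling proportions approach the oracle weights. This takes two applications of Berge's theorem [cf. Degenne and Koolen, 2019]. For bounded arms it also takes infinite-dimensional Lagrange duality, joint continuity of KLinf in the Lévy metric [Agrawal et al., 2020], and a multivariate DKW inequality.

The closest work to ours is Poiani et al. [2025]. Building on Degenne et al. [2019], they analyse TaS through the value achieved by the weights, so the weights need not converge. We adopt this idea. Their analysis concerns one-parameter exponential families with means in a compact interval, where divergences are uniformly bounded. None of the three models here has that property. Degenne and Serré [2026] attain optimal rates on general dominated models with a different algorithm, but the class of all laws on the square is not dominated.

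### 1.1 Contributions

We show that nearby arm distributions have comparable KLinf to *every* target mean at once. For bounded arms this is false as it stands. It becomes true once the target is moved slightly towards a point on the feasibility boundary, and that move sends alternatives to alternatives. The stopping statistic is then trapped between two straight lines, which gives both sides of the limit.

Berge's theorem, weak convergence, Lagrange duality and the DKW inequality are not needed. We also derive the thresholds directly, so no result from the bandit literature is assumed. The main probabilistic tools are Fatou's lemma and the inequalities of Jensen, Chernoff and Ville. Known ideas are credited where they occur.

Section 2 states the comparison and Section 3 the main theorem. Appendices A and B contain the proofs. LKK's formula for the oracle weights is not used, but Appendix C gives a short derivation of it.

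## 2 The characteristic time

A bandit $\nu=(\nu_1,\dots,\nu_K)$, $K\ge2$, consists of joint laws of reward and cost from one of the following models $\mathcal M$:

1. $\mathcal M_{G,\Sigma}$: Gaussians on $\mathcal X=\mathbb R^2$ with fixed covariance $\Sigma$.
2. $\mathcal M_G$: Gaussians on $\mathcal X=\mathbb R^2$ with unknown covariance.
3. $\mathcal M_B$: all distributions on $\mathcal X=[0,1]^2$.

An arm is feasible if its mean cost is at most $\gamma$. As LKK's formulas presuppose, covariances are nonsingular, and $0<\gamma<1$ in $\mathcal M_B$. The answer $i^*(\nu)\in[K]\cup\{\texttt{None}\}$ is the feasible arm with the largest mean reward, with ties broken by index, or `None` if no arm is feasible. The characteristic time is defined by

$$T^*(\nu)^{-1}=\max_{w\in\triangle_K}\ \inf_{\nu'\in\mathcal M^K:\ i^*(\nu')\ne i^*(\nu)}\ \sum_k w_k\,\mathrm{KL}(\nu_k\|\nu_k').\tag{1}$$

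An algorithm is $\delta$-correct if it errs with probability at most $\delta$ on every bandit. Its stopping time then satisfies $\mathbb E_\nu\tau_\delta\ge T^*(\nu)\,\mathrm{KL}(\delta\|1-\delta)$ [Garivier and Kaufmann, 2016]. This explains the word "optimal" and is not used below.

For $\lambda\in\mathcal X$, write the KLinf as

$$d(P,\lambda)=\inf\{\mathrm{KL}(P\|Q):Q\in\mathcal M\text{ has mean }\lambda\}.$$

The closed sets of alternative means $\boldsymbol\lambda\in\mathcal X^K$ are

$$A_i=\{\lambda_{i,2}\ge\gamma\}\cup\bigcup_{j\ne i}\{\lambda_{j,1}\ge\lambda_{i,1},\ \lambda_{j,2}\le\gamma\},\qquad A_{\texttt{None}}=\bigcup_j\{\lambda_{j,2}\le\gamma\}.\tag{2}$$

For $x\in\mathbb R_+^K$, with $0\cdot\infty=0$, put

$$G(x,\nu)=\inf_{\boldsymbol\lambda\in A_{i^*(\nu)}}\sum_kx_k\,d(\nu_k,\lambda_k)=\max_{i\in[K]\cup\{\texttt{None}\}}\ \inf_{\boldsymbol\lambda\in A_i}\sum_kx_k\,d(\nu_k,\lambda_k).\tag{3}$$

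The two expressions agree because the means of $\nu$ lie in $A_i$ for every $i\ne i^*(\nu)$.

**Proposition 2.1.** *The function $G(\cdot,\nu)$ is finite, positively homogeneous, superadditive and continuous on $\mathbb R_+^K$. On $\triangle_K$ it equals the infimum in (1).*

### 2.1 Controlling $G$ through a stability interface

By *test functions* we mean the two coordinates in $\mathcal M_{G,\Sigma}$, the monomials of degree at most two in $\mathcal M_G$, and the continuous functions in $\mathcal M_B$. For $0<\eta\le\frac12$ and $z=(\frac12,\gamma)$, let

$$\lambda^\eta=\begin{cases}\lambda&\text{in the Gaussian models},\\ (1-\eta)\lambda+\eta z&\text{in }\mathcal M_B.\end{cases}$$

Applied to all arms, this map preserves every inequality in (2). It therefore sends each $A_i$ into itself.

**Interface 2.1 (Stability).** For every $P\in\mathcal M$ and $0<\eta\le\frac12$, there are finitely many test functions and a radius $r>0$ with the following property. Call $Q\in\mathcal M$ *close* to $P$ if $|\mathbb E_Qf-\mathbb E_Pf|\le r$ for each of these functions $f$. Whenever $Q$ and $Q'$ are close to $P$,

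$$d(Q,\lambda^\eta)\le(1+\eta)\,d(Q',\lambda)+5\eta\qquad\text{for all }\lambda\in\mathcal X.\tag{4}$$

**Proposition 2.2.** *Assume Interface 2.1. If each $\nu'_k$ is close to $\nu_k$, then*

$$|G(x,\nu')-G(x,\nu)|\le\eta\,(T^*(\nu)^{-1}+5)\qquad\text{for all }x\ge0\text{ with }\textstyle\sum_kx_k\le1.$$

### 2.2 Interface 2.1 in the three models

The formulas for $d$ below appear in LKK, apart from the least-squares form in (5). We reprove them.

#### 2.2.1 Gaussian fixed covariance

**Proposition 2.3.** *In $\mathcal M_{G,\Sigma}$ we have $d(\mathcal N(\mu,\Sigma),\lambda)=\frac12\|\mu-\lambda\|^2_{\Sigma^{-1}}$, and Interface 2.1 holds.*

#### 2.2.2 Gaussian unknown covariance

**Proposition 2.4.** *In $\mathcal M_G$, Interface 2.1 holds, and for $P=\mathcal N(\mu,\Sigma)$,*

$$d(P,\lambda)=\tfrac12\ln\big(1+\|\mu-\lambda\|^2_{\Sigma^{-1}}\big)=-\tfrac12\ln\min_{a\in\mathbb R^2}\mathbb E_P\big[(1+a\cdot(X-\lambda))^2\big].\tag{5}$$

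#### 2.2.3 Non-parametric on $[0,1]^2$

Let $H_\lambda$ be the set of affine functions $\ell$ with $\ell\ge0$ on $\mathcal X$ and $\ell(\lambda)=1$. For interior $\lambda$ it is compact, convex and two-dimensional.

**Proposition 2.5.** *In $\mathcal M_B$, Interface 2.1 holds, and for interior $\lambda$,*

$$d(P,\lambda)=\max_{\ell\in H_\lambda}\mathbb E_P\ln\ell.\tag{6}$$

*Formula (6) also holds with the square replaced by one of its edges.*

Moving $\lambda$ is necessary in this model. The point mass at a corner has $d=0$ to that corner, while every other point mass has $d=\infty$.

## 3 The algorithm and its optimality

**Estimates.** The $m$-th pull of arm $k$ reveals $X_{k,m}\sim\nu_k$, and all these variables are independent. Let $\hat\nu_{k,m}$ be the maximum likelihood Gaussian in $\mathcal M$ for the first $m$ samples, or their empirical distribution in $\mathcal M_B$. For $m\ge3$ it lies in $\mathcal M$ almost surely. The mean of a test function under $\hat\nu_{k,m}$ is its sample average. Let $N_k(n)$ count the pulls of arm $k$ in $n$ rounds, and put $\hat\nu(n)=(\hat\nu_{k,N_k(n)})_k$.

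**Stopping and recommendation rule.** With $\kappa\in\{0,2\}$, let

$$\Lambda_n=G\big(N(n)-\kappa\mathbf 1,\hat\nu(n)\big),\qquad\tau_\delta=\inf\{n\ge3K:\Lambda_n\ge\beta(\delta,n)\},$$

and recommend $i^*(\hat\nu(\tau_\delta))$. The choice $\kappa=0$ gives statistic (13) of LKK. The choice $\kappa=2$ is the version they analyse and implement for $\mathcal M_G$ (their Appendix B.1). With $b=\ln(K/\delta)$, their thresholds are

$$\begin{aligned}\beta_{G,\Sigma}(\delta,n)&=b+4\ln(b/4)+8\ln(4+\ln(n/2))&&\text{for }\ln(1/\delta)\ge6,\\ \beta_G(\delta,n)&=y+2\ln y&&\text{where }y=b+2\ln n+4\ln\ln n,\\ \beta_B(\delta,n)&=b+2+4\ln(1+n/2).\end{aligned}$$

**Theorem 3.1.** *Take $\kappa=2$ in $\mathcal M_G$ and $\kappa=0$ otherwise. The recommendation is $\delta$-correct under every sampling rule that starts with three pulls of each arm.*

**TaS.** Let $w_n$ be any measurably chosen maximiser of $G(\cdot,\hat\nu(n))$ on $\triangle_K$, taken uniform for $n<3K$. Put $W(n)=\sum_{s\le n}w_s$. In round $n+1$, if $\min_kN_k(n)<\max\{3,\sqrt n\}$, pull a least sampled arm (forced exploration). Otherwise pull an arm minimising $N_k(n)-W_k(n)$ (C-tracking).

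**Theorem 3.2.** *In each of the three models, for either value of $\kappa$ and every bandit $\nu$, TaS satisfies*

$$\lim_{\delta\to0}\frac{\mathbb E_\nu\tau_\delta}{\ln(1/\delta)}=T^*(\nu)\in(0,\infty].$$

## 4 Discussion

Theorems 3.1 and 3.2 together are LKK's main result. Two details of the algorithm deserve comment.

**Can one take $\kappa=0$ for unknown covariance?** Theorem 3.2 allows it, but correctness at $\beta_G$ then fails. Fix $\delta$, take $K=2$, and write $\beta=\beta_G(\delta,6)$. Let arm 1 have mean cost $\gamma$. Put the mean cost of arm 2 so far above $\gamma$ that, with probability at least $\frac12$, three samples make it look infeasible with $3\inf_{\lambda_2\le\gamma}d(\hat\nu_{2,3},\lambda)\ge\beta$.

Let $V$ be the cosine of the angle between $(1,1,1)$ and the vector of arm 1's first three costs minus $\gamma$. It is uniform on $[-1,1]$. If $V>0$, arm 1 looks infeasible, and (5) gives

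$$3\inf_{\lambda_2\le\gamma}d(\hat\nu_{1,3},\lambda)=-\tfrac32\ln(1-V^2).$$

So TaS wrongly returns `None` at time 6 with probability at least

$$\tfrac14\Big(1-\sqrt{1-e^{-2\beta/3}}\Big)\ge\tfrac18e^{-2\beta/3}=\delta^{2/3+o(1)}.$$

This exceeds $\delta$ for small $\delta$. LKK's Theorem 3.1 must therefore be read with the adjustment made in their appendix.

**Does the form of forced exploration matter?** No. The proof uses only that each arm has $m$ samples by time $O(m^2)$ and that $N(n)-W(n)=o(n)$, both with deterministic bounds.

## A Proofs for Section 2

### A.1 Proof of Proposition 2.1

In each model $d(P,\cdot)$ is finite at interior points, and

$$\limsup_{t\downarrow0}d(P,(1-t)\lambda+t\lambda')\le d(P,\lambda).$$

For Gaussians this is clear from the formulas of Section 2.2. In $\mathcal M_B$, both claims follow from $\mathrm{KL}(P\|(1-t)Q+tU)\le\mathrm{KL}(P\|Q)-\ln(1-t)$ with $U$ a point mass. For finiteness, take $Q=P$ and $t$ near 1.

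Let $i=i^*(\nu)$. Any $\boldsymbol\lambda\in A_i$ satisfies one of the systems in (2). Choose an interior $\boldsymbol\lambda'$ that satisfies the same system strictly. For $0<t\le1$, the point $(1-t)\boldsymbol\lambda+t\boldsymbol\lambda'$ is interior and has an answer other than $i$. So the infimum defining $G$ is the same over $A_i$, over the means with answer other than $i$, and over those among them in the interior of $\mathcal X^K$.

The second description is the infimum in (1). The third makes $G(\cdot,\nu)$ an infimum of linear functions with finite nonnegative coefficients. Hence it is finite, nondecreasing, homogeneous, superadditive and upper semicontinuous. If $x^n\to x$ in $\mathbb R^K_+$, then $x^n\ge(1-\varepsilon)x$ eventually, which gives lower semicontinuity. ∎

### A.2 Proof of Proposition 2.2

Apply (4) to arm $k$, multiply by $x_k$ and sum. Take the infimum over $A_i$, which $\boldsymbol\lambda\mapsto\boldsymbol\lambda^\eta$ maps into itself, and then the maximum over $i$. By (3),

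$$G(x,\nu')\le(1+\eta)G(x,\nu)+5\eta.$$

The same holds with $\nu$ and $\nu'$ exchanged. The smaller of the two values is at most $T^*(\nu)^{-1}$, and the claim follows. ∎

### A.3 Proof of Proposition 2.3

The formula is the Gaussian divergence. Choose $r$ so that the means of any two distributions close to $P$ are within $\eta$ in $\|\cdot\|_{\Sigma^{-1}}$. Then (4) follows from the triangle inequality and $\frac12(s+\eta)^2\le\frac12(1+\eta)s^2+\eta$. ∎

### A.4 Proof of Proposition 2.4

Put $v=\mu-\lambda$, $q=\|v\|^2_{\Sigma^{-1}}$ and $\Gamma=\Sigma+vv^\top$. Since $\det\Gamma=(1+q)\det\Sigma$,

$$\mathrm{KL}(P\|\mathcal N(\lambda,\Sigma'))=\tfrac12\ln(1+q)+\mathrm{KL}(\mathcal N(0,\Gamma)\|\mathcal N(0,\Sigma')).$$

This gives the first equality in (5). The expectation in (5) is $(1+a\cdot v)^2+a^\top\Sigma a$. Its minimum is $1/(1+q)$, attained at $a=-\Sigma^{-1}v/(1+q)$.

The quadratic form $\ell\mapsto\mathbb E_P\ell^2$ on affine functions is positive definite, and its coefficients are moments of degree at most two. So for small $r$, every $Q$ close to $P$ satisfies $e^{-\eta}\mathbb E_P\ell^2\le\mathbb E_Q\ell^2\le e^\eta\,\mathbb E_P\ell^2$ for all affine $\ell$. By (5), $d(Q,\lambda)\le d(Q',\lambda)+\eta$. ∎

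### A.5 Proof of Proposition 2.5

**Duality.** Formula (6) goes back to Honda and Takemura [2010] on an interval; see Shekhar and Agrawal [2026] for cubes. We use the first-order condition behind the numeraire of Larsson et al. [2025].

Let $g\ge0$ be affine with $g(\lambda)>0$. If $Q$ has mean $\lambda$ and $\mathrm{KL}(P\|Q)<\infty$, Jensen's inequality gives $\mathbb E_P\ln g-\mathrm{KL}(P\|Q)\le\ln\mathbb E_Qg=\ln g(\lambda)$. Thus, for any $\lambda\in\mathcal X$,

$$\mathbb E_P\ln g\le d(P,\lambda)+\ln g(\lambda).\tag{7}$$

This proves "$\ge$" in (6).

Now let $\lambda$ be interior. By Fatou's lemma, $\ell\mapsto\mathbb E_P\ln\ell$ is upper semicontinuous on $H_\lambda$, so it has a maximiser $\ell$. The maximum is nonnegative, so $\ell>0$ $P$-almost surely. For $g\in H_\lambda$ and $0<t\le\frac12$, the variable $t^{-1}\ln(1-t+tg/\ell)$ is at least $-2$, and its mean is nonpositive by optimality. Fatou's lemma as $t\downarrow0$ gives $\mathbb E_P[g/\ell]\le1$.

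So the measure $dQ_0=dP/\ell$ satisfies $\int g\,dQ_0\le g(\lambda)$ for every nonnegative affine $g$. Let $p=1-Q_0(\mathcal X)$. Taking $g=x_c$ and $g=1-x_c$ for $c=1,2$ shows that $\lambda-\int x\,dQ_0\in[0,p]^2$. Adding to $Q_0$ one suitably placed atom of mass $p$ therefore gives a law $Q$ on $\mathcal X$ with mean $\lambda$. Since $Q\ge Q_0$, we have $\mathrm{KL}(P\|Q)\le\mathbb E_P\ln\ell$. This proves (6). On an edge the same argument applies with one coordinate.

**Stability.** Consider the family

$$\mathcal F=\{\ln(\ell+\eta):\ \ell\text{ affine},\ \ell\ge0\text{ on }\mathcal X,\ \ell(z)\le1/\eta\}.$$

As $z$ is interior, these $\ell$ form a compact set, so $\mathcal F$ is compact in the supremum norm. Take a finite $\eta/2$-net of $\mathcal F$ as the test functions, and $r=\eta/2$. If $Q$ and $Q'$ are close to $P$, then $|\mathbb E_Qf-\mathbb E_{Q'}f|\le2\eta$ for all $f\in\mathcal F$.

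The point $\lambda^\eta$ is interior. Let $\ell$ attain (6) for $d(Q,\lambda^\eta)$. From

$$1=\ell(\lambda^\eta)=(1-\eta)\ell(\lambda)+\eta\,\ell(z)$$

we get $\ell(z)\le1/\eta$ and $\ell(\lambda)\le1+2\eta$. Hence $\ln(\ell+\eta)\in\mathcal F$, and (7) gives

$$d(Q,\lambda^\eta)\le\mathbb E_Q\ln(\ell+\eta)\le\mathbb E_{Q'}\ln(\ell+\eta)+2\eta\le d(Q',\lambda)+\ln(1+3\eta)+2\eta.$$

This implies (4). ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1 (Thresholds)

Let $\mu_k$ be the mean of $\nu_k$, and put $Z_k(m)=(m-\kappa)\,d(\hat\nu_{k,m},\mu_k)\ge0$. As in LKK, we first reduce to two arms.

Suppose the empirical answer $\hat\imath$ at time $n$ differs from $i^*(\nu)$. The true means satisfy a system of $A_{\hat\imath}$ that involves only the arms among $\hat\imath$ and $i^*(\nu)$. In (3), give these arms their true means and all other arms their empirical means. Then $\Lambda_n\le Z_i(N_i(n))+Z_j(N_j(n))$ for two distinct arms $i,j$ determined by $\hat\imath$. (If one answer is `None`, add any second arm.) There are $K$ wrong answers, so it suffices to show

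$$\mathbb P\big(\exists n\ge3K:\ Z_i(N_i(n))+Z_j(N_j(n))\ge\beta(\delta,n)\big)\le e^{-b}.\tag{8}$$

In two of the models we construct nonnegative martingales $M_k(m)$ from the samples of arm $k$, with $M_k(0)\le1$, and multiply them as Kaufmann and Koolen [2021] do. Each round updates at most one factor with a fresh sample, so $M_i(N_i(n))M_j(N_j(n))$ is a martingale. By Ville's inequality, the event $E$ that it stays below $e^b$ forever has probability at least $1-e^{-b}$.

**Fixed covariance.** We mix the normal mixtures of Robbins [1970] over a geometric grid [cf. Howard et al., 2021]. Put $Y_m=\Sigma^{-1/2}\sum_{s\le m}(X_{k,s}-\mu_k)$, so that $Z_k(m)=|Y_m|^2/(2m)$. Averaging the martingale $e^{a\cdot Y_m-m|a|^2/2}$ over $a\sim\mathcal N(0,I/\rho)$ gives

$$\frac{\rho}{\rho+m}\exp\Big(\frac{m}{\rho+m}Z_k(m)\Big).$$

Let $M_k$ be the sum of these over $\rho=e^h/b$, $h=0,1,\dots$, with weights $18/(4+h)^3$. The weights total at most $18\int_3^\infty t^{-3}dt=1$. For $h=\lfloor\ln m\rfloor$ we have $b\le m/\rho\le eb\le3b-1$, since $b\ge6$. That term alone gives

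$$M_k(m)\ge\frac{6}{b\,(4+\ln m)^3}\exp\Big(\frac b{b+1}Z_k(m)\Big).$$

Let $u=4+\ln(n/2)\ge4$. By concavity, $(4+\ln N_i(n))(4+\ln N_j(n))\le u^2$. So on $E$,

$$Z_i+Z_j<\Big(1+\frac1b\Big)\Big(b+2\ln\frac b6+6\ln u\Big)\le b+1+\frac73\ln\frac b6+7\ln u\le\beta_{G,\Sigma}(\delta,n).$$

**Unknown covariance.** LKK observed that $Z_k(m)$ is standard exponential for $m\ge3$. Formula (5) gives a geometric reason. It says that $e^{-2d(\hat\nu_{k,m},\mu_k)}$ is the squared distance from $\mathbf 1/\sqrt m\in\mathbb R^m$ to the column span of the matrix with rows $X_{k,s}-\mu_k$. That span is a uniformly random plane. The squared distance is therefore $\mathrm{Beta}(\frac{m-2}2,1)$, with distribution function $t^{(m-2)/2}$. Hence $e^{-Z_k(m)}$ is uniform.

Fix $m,m'\ge3$ and evaluate $y$ and $\beta_G$ at $t=m+m'$. Since $y\ge3$, independence gives

$$\mathbb P\big(Z_i(m)+Z_j(m')\ge\beta_G\big)=(1+\beta_G)e^{-\beta_G}=\frac{1+y+2\ln y}{y^2}e^{-y}\le\frac{e^{-b}}{t^2\ln^4t}.$$

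The threshold increases with $n$, and $n\ge N_i(n)+N_j(n)$. Fewer than $t$ pairs have sum $t$. So the probability in (8) is at most

$$e^{-b}\sum_{t\ge6}\frac1{t\ln^4t}\le\frac{e^{-b}}{3\ln^35}<e^{-b}.$$

**Bounded arms.** We use the mixture of Agrawal et al. [2021] and the volume argument of Blum and Kalai [1999]. Suppose $\mu_k$ is interior. Let $M_k(m)$ be the uniform average of the martingales $\prod_{s\le m}\ell(X_{k,s})$ over $\ell\in H_{\mu_k}$. By (6), the product equals $e^{Z_k(m)}$ at some $\ell^*$.

The subset $(m\ell^*+H_{\mu_k})/(m+1)$ has relative area $(m+1)^{-2}$. On it $\ell\ge\frac m{m+1}\ell^*$, so the product is at least $e^{Z_k(m)-1}$. Thus

$$M_k(m)\ge(m+1)^{-2}e^{Z_k(m)-1}.$$

If $\mu_k$ lies inside an edge, every law with that mean is carried by the edge, and the same argument there gives the better factor $(m+1)^{-1}$. If $\mu_k$ is a corner, then $Z_k=0$ and we take $M_k=1$. On $E$, concavity of the logarithm now gives $Z_i+Z_j<b+2+4\ln(1+n/2)$. ∎

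### B.2 Proof of Theorem 3.2 (Asymptotic Optimality)

The sampling rule does not depend on $\delta$, so we let it run forever. Write $D=T^*(\nu)^{-1}$, let $w^*$ maximise $G(\cdot,\nu)$ on $\triangle_K$, and fix $\varepsilon>0$.

**Tracking.** These estimates are of the kind used by Garivier and Kaufmann [2016]. From time $m^2$ on, as long as some arm has fewer than $m$ samples, such an arm is pulled. So every arm has $m$ samples by time $m^2+Km\le(K+1)m^2$.

The differences $N_k(n)-W_k(n)$ sum to zero. An arm pulled in round $n+1$ therefore has $N_k(n)\le\max\{3,\sqrt n,W_k(n)\}$. By induction $N_k(n)\le W_k(n)+\sqrt n+4$ for all $k$, and hence $|N_k(n)-W_k(n)|\le K(\sqrt n+4)$. Since $G(\cdot,\nu)$ is homogeneous and uniformly continuous on $[0,1]^K$, there is a deterministic $n_0$ such that

$$|G(N(n)-\kappa\mathbf 1,\nu)-G(W(n),\nu)|\le\varepsilon n\qquad(n\ge n_0).\tag{9}$$

**Estimation.** We work beyond an integrable random time, as in Qin et al. [2017]. Choose $\eta$ with $\eta(D+5)\le\varepsilon$. Let $L\ge3$ be least such that $\hat\nu_{k,m}$ is close to $\nu_k$ for all $k$ and all $m\ge L$.

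Closeness concerns finitely many i.i.d. averages whose summands have finite moment generating functions near zero. By Chernoff's bound and a union bound, $L$ has an exponential tail. So $S=n_0+(K+1)L^2$ has finite mean. Every arm has $L$ samples by time $S$, and Proposition 2.2 gives

$$|G(x,\hat\nu(n))-G(x,\nu)|\le\varepsilon\sum_kx_k\qquad(n\ge S,\ x\ge0).\tag{10}$$

**Two lines.** For $s\ge S$, (10) and the choice of $w_s$ give

$$G(w_s,\nu)\ge G(w_s,\hat\nu(s))-\varepsilon\ge G(w^*,\hat\nu(s))-\varepsilon\ge D-2\varepsilon.$$

For $n\ge S$, superadditivity and $W(n)/n\in\triangle_K$ then yield $(n-S)(D-2\varepsilon)\le G(W(n),\nu)\le nD$. By (9) and (10), $\Lambda_n$ is within $2\varepsilon n$ of $G(W(n),\nu)$. Therefore

$$n(D-4\varepsilon)-SD\ \le\ \Lambda_n\ \le\ n(D+2\varepsilon)\qquad(n\ge S).\tag{11}$$

**Conclusion.** For a constant $C$ depending only on $\varepsilon$ and $K$, each of the three thresholds satisfies

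$$\ln\tfrac1\delta\le\beta(\delta,n)\le(1+\varepsilon)\ln\tfrac1\delta+\varepsilon n+C\qquad(\delta\le e^{-6},\ n\ge3K).$$

If $D>5\varepsilon$, the left side of (11) gives

$$\tau_\delta\le S+1+\frac{(1+\varepsilon)\ln(1/\delta)+C+SD}{D-5\varepsilon}.$$

The variable $S$ is integrable and does not depend on $\delta$. Take expectations, let $\delta\to0$, and then let $\varepsilon\to0$. This gives $\limsup\mathbb E\tau_\delta/\ln(1/\delta)\le1/D$, a bound that is trivial when $D=0$.

Conversely, $\max_{3K\le n<S}\Lambda_n$ is almost surely finite, so $\tau_\delta\ge S$ for all small enough $\delta$. The right side of (11) then gives $\tau_\delta\ge\ln(1/\delta)/(D+2\varepsilon)$. Fatou's lemma and $\varepsilon\to0$ give $\liminf\mathbb E\tau_\delta/\ln(1/\delta)\ge1/D$. ∎

## C The oracle weights

Nothing above depends on this appendix, which recovers the recipe of LKK's Theorem 2.2. Assume $T^*(\nu)<\infty$. By homogeneity,

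$$T^*(\nu)=\min\Big\{\sum_kx_k:G(x,\nu)\ge1\Big\},$$

and the oracle weights are the normalised minimisers. Let $c_2(\nu_k)$ be the infimum of $d(\nu_k,\lambda)$ over $\lambda$ with cost on the other side of $\gamma$. If $i^*(\nu)=\texttt{None}$, the constraints read $x_k\ge1/c_2(\nu_k)$, and equality is optimal.

Otherwise let $i=i^*(\nu)$, and for $j\ne i$ put

$$h_j(w)=\inf\{d(\nu_i,\lambda_i)+w\,d(\nu_j,\lambda_j):\lambda_{j,1}\ge\lambda_{i,1},\ \lambda_{j,2}\le\gamma\}.$$

This is LKK's $c_1(\nu_i,\nu_j,w)$. It vanishes at 0 and, as in A.1, is concave, nondecreasing and continuous. Let $C_{\max}=\min\{c_2(\nu_i),\min_jh_j(\infty)\}$, $\tilde w_i=1$ and $\tilde w_j(C)=\inf\{w:h_j(w)\ge C\}$. Given $x_i=t$, the constraints read $t\ge1/C_{\max}$ and $x_j\ge t\,\tilde w_j(1/t)$. So we must minimise $\varphi(t)=t\sum_k\tilde w_k(1/t)$.

For $0<C<C_{\max}$, let $p_j+q_jw$ be a supporting line of $h_j$ at $\tilde w_j(C)$. The two divergences at a minimiser provide such a line, and $q_j>0$ because $h_j(\infty)>C$. Then $t\,\tilde w_j(1/t)\ge(1-p_jt)/q_j$, with equality at $t=1/C$. With $R(C)=\sum_{j\ne i}p_j/q_j$, summing over $j$ gives

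$$\varphi(t)\ge\varphi(1/C)+(1-R(C))(t-1/C).$$

Thus $\varphi$ is convex and $R$ is nondecreasing. Also $\varphi(t)\ge t$, and $\varphi$ is right-continuous at $1/C_{\max}$ because each $\tilde w_j$ is left-continuous. The minimum is therefore at $1/C^*$, where $C^*=\sup\{C<C_{\max}:R(C)\le1\}$. Hence

$$T^*(\nu)=\frac{\sum_k\tilde w_k(C^*)}{C^*},\qquad w^*\propto\tilde w(C^*).$$

As in LKK, $C^*$ is the root of $R=1$ when there is exactly one, and is $C_{\max}$ when $R<1$ throughout. The supremum also covers jumps and flat pieces of $R$. ∎
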